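# Relaxed tracking and sampled control of polynomial systems: the residual error can vanish arbitrarily slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking of an optimal control under a Lyapunov decay constraint relaxed by $\gamma$ leaves a residual state error, and so does sampling with step width $h$. Both errors can be made to vanish with the parameter. It is shown that no rate of decay can be guaranteed, even for polynomial plants that are globally stabilized by a linear feedback. For any prescribed rate, a plant of degree nine with seven states is constructed whose error decays no faster along a sequence of parameter values, from almost every initial state. This holds for all piecewise polynomial inputs of fixed degree. It also holds for tracking of the minimum-energy objective, with any Lyapunov function, barrier and settling time, if the barrier weight tends to zero. A second family has integer coefficients and $3k+3$ states. On an open set of initial states, its error is at least of order $(\ln_k(1/h))^{-1/2}$ for all small $h$, where $\ln_k$ is the $k$-fold logarithm. The same bound holds in $\gamma$ for every Lyapunov function of the linear feedback, if the weight is $O(1/t)$.

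## I. INTRODUCTION

The object of this paper is the input-affine system
$$
\dot x=f(x)+g(x)u,\qquad x(0)=x_0, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, and $f,g$ are of class $C^1$.

Schmidt, Göhrt and Streif [1] control such systems by minimizing an objective function under a Lyapunov decay constraint. The constraint is relaxed by a constant $\gamma>0$ and moved into the objective by a barrier. A tracking system of prediction-correction type [2] then reaches the minimizer by a time $\tau$ that the user selects. Another fixed-time design is given in [3]. Two small parameters separate this input from exact stabilization. One is $\gamma$. The other is the step width $h$ of the solver, whose reduction is proposed in [1] as a remedy for numerical problems. The question studied here is how small these parameters must be to obtain a given accuracy of the state.

Practical stabilization by fast sampling is classical [4], [5]. Explicit sampling periods are available under additional Lyapunov inequalities [6], and [7] gives conditions for global stabilization with a positive sampling period. Lower bounds on the gains of prescribed-time controllers are derived in [8]. If the Lyapunov function and its decay rate are analytic, the error is bounded by a power of $\gamma$ or $h$ (Lemma 1). Stable polynomial vector fields may lack analytic Lyapunov functions [9], and may lack local polynomial ones even when their coefficients are rational [10]. However, those examples restrict the form of a stability proof. They give no lower bound on the error that a controller can achieve.

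This paper proves two such bounds for polynomial plants with a globally stabilizing linear feedback. Both cover every piecewise polynomial input of fixed degree, however it is computed. Both also cover the scheme of [1] with the objective $u^2/2$ and a vanishing barrier weight.

- Theorem 1 excludes every rate of decay, with dimension and degree fixed. It holds along a sequence of parameter values, for almost every initial state and every Lyapunov function. One coefficient of the plant is irrational.
- Theorem 2 gives iterated-logarithm bounds with integer coefficients. It holds for all small parameter values on an open set of initial states. Its statement on $\gamma$ assumes a Lyapunov function of the linear feedback and a weight of order $O(1/t)$.

To the author's knowledge, no earlier lower bound for polynomial plants excludes all power laws.

The constructions adapt known mechanisms. The first uses a torus flow with stopping points, which goes back to Stepanoff [11], and a frequency that is extremely close to rationals, as in [12]. The second uses the sensitivity of a slow passage through a bifurcation to small imperfections [13].

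Section II defines the two classes of inputs. Section III presents the constructions and their proofs. Section IV compares explicit cases, and Section V concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\mathbb C$ is identified with $\mathbb R^2$. Dimensions, degrees and coefficients refer to real coordinates. The letters $c,C$ denote positive constants that may change from line to line. GAS stands for globally asymptotically stable at the origin.

## II. PROBLEM SETTING

The stabilizability assumption of [1] is retained.

**Assumption 1.** There are a feedback $\kappa\in C^1$, a positive definite and radially unbounded $V\in C^2$, and a positive definite $w\in C^1$ such that
$$
\varphi(u,x):=\nabla V(x)^\top[f(x)+g(x)u]+w(x)
$$
satisfies $\varphi(\kappa(x),x)\le0$ for all $x$.

Let $B$ be a barrier, i.e., a convex $C^2$ function on $(-\infty,0)$ that tends to infinity at $0$. Let $\mu$ be a positive, decreasing $C^1$ weight. For the minimum-energy objective, the relaxed objective of [1] is
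$$
\tilde J(u,x,t)=\tfrac12u^2+\mu(t)B\big(\varphi(u,x)-\gamma\big). \tag{2}
$$
Its unique minimizer at $(x(t),t)$ is denoted by $u^\star(t)$. Throughout, $\gamma,h\in(0,1]$.

**Definition 1 (Tracking input).** An input is *$\gamma$-feasible* if $\varphi(u(t),x(t))\le\gamma$ for all $t\ge0$. It is a *$\gamma$-tracking input* if it is also continuous and $|u(t)-u^\star(t)|=O(1/t)$ as $t\to\infty$.

By [1, Theorem 1], the tracking system proposed there generates a $\gamma$-feasible input with $u(t)=u^\star(t)$ for $t\ge\tau$. Definition 1 therefore includes this system for every settling time. It also includes feasible inputs that converge exponentially to $u^\star$.

**Definition 2 (Sampled input).** An input is *$(h,N)$-sampled* if there are times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\ge h$ such that $u$ is a polynomial of degree at most $N$ on each $[t_j,t_{j+1})$.

Zero-order holds and solvers with polynomial interpolation produce such inputs. The times and coefficients may be chosen with complete knowledge of the plant and of $x_0$.

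The *residual error* of a solution is
$$
E:=\limsup_{t\to\infty}\|x(t)\|.
$$
The following upper bounds are standard. A proof is included in the appendix.

**Lemma 1 (Vanishing error).** *Let Assumption 1 hold and fix $x_0$. Then $E\to0$ as $\gamma\to0$, uniformly over all $\gamma$-feasible inputs. If $V$ and $w$ are analytic near the origin, then $E\le C\gamma^a$ for some $a>0$ and all small $\gamma$. For small $h$, the zero-order hold of $\kappa$ with period $h$ is $Ch$-feasible, so the same statements hold for it in terms of $h$.*

Two classical facts are used for polynomial vector fields.

- **Converse theorem [14].** A GAS system has a smooth, positive definite, radially unbounded $V$ with negative definite derivative. Thus a polynomial plant with a globally stabilizing linear feedback satisfies Assumption 1, with $w=-\dot V$.
- **Cascade theorem [15].** If $\dot y=G(y)$ and $\dot z=F(z,0)$ are GAS, and all forward solutions of $\dot y=G(y)$, $\dot z=F(z,y)$ are bounded, then this cascade is GAS.

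## III. MAIN RESULTS

In both constructions, relaxation or sampling keeps an oscillator at an amplitude of at least a power of $\gamma$ or $h$. The remaining states then amplify this small residual.

### A. A residual oscillation

First, the minimizer is estimated at states where the zero input is feasible with a margin. Put $b=\nabla V^\top g$. The functions $b$ and $\varphi(0,\cdot)$ are $C^1$ and vanish at the origin. Hence there is $L\ge1$ with
$$
|b(x)|\le L\|x\|,\qquad |\varphi(0,x)|\le L\|x\|\qquad\text{for }\|x\|\le1. \tag{3}
$$

**Lemma 2 (Inactive constraint).** *Let $\mu(t)\to0$. There is $C_\gamma$ such that, for all large $t$, the conditions $\|x(t)\|\le1$ and $\varphi(0,x(t))\le\gamma/4$ imply $|u^\star(t)|\le C_\gamma\mu(t)\|x(t)\|$.*

*Proof.* For $|u|\le\gamma/(4L)$, the argument of $B$ in (2) lies in $[-L-2\gamma,-\gamma/2]$. Choose $C_\gamma$ such that $L|B'|\le C_\gamma$ on this interval. Then
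$$
|\partial_u\tilde J-u|\le C_\gamma\mu(t)\|x\|
$$
for these $u$. Once $C_\gamma\mu(t)\le\gamma/(4L)$, the derivative $\partial_u\tilde J$ has a zero between $\pm C_\gamma\mu(t)\|x\|$. By convexity, this zero is the minimizer. ∎

Both plants contain states $y\in\mathbb R$ and $\zeta\in\mathbb C$ with
$$
\dot y=-y+u-\operatorname{Re}\zeta,\qquad \dot\zeta=(i+y^2+\beta(t))\,\zeta, \tag{4}
$$
where $\beta$ is real and continuous. The stabilizing feedback will be
$$
\kappa(x)=\operatorname{Re}\zeta. \tag{5}
$$
An input that fails to reproduce this oscillation excites $y$, which in turn increases $|\zeta|$.

**Lemma 3 (Residual oscillation).** *Consider a solution of (4) with $\zeta(0)\ne0$. Suppose that $|y|\le1$, $|\zeta|\le1$ and $|\beta|\le M|\zeta|^4$ for all large $t$.*

*(a) If $u$ is $(h,N)$-sampled, then $\liminf_{t\to\infty}|\zeta|\ge ch^{N+4}$, where $c$ depends only on $M$ and $N$.*

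*(b) Let $\delta\in(0,1]$. Suppose there is a function $\epsilon(t)\to0$ such that, for all large $t$,*
$$
|y|\le\delta,\ |\zeta|\le\delta\quad\Longrightarrow\quad |u|\le\epsilon(t)\big(|y|+|\zeta|+t^{-1/4}\big). \tag{6}
$$
*Then $\liminf_{t\to\infty}|\zeta|\ge c\delta$, where $c$ depends only on $M$.*

*Proof.* A common estimate is derived first and then applied to both cases. In case (b), put $h=1$ and $N=0$. Constants depend only on $M$ and $N$.

*Part 1: Estimate on one interval.* Split the late times into consecutive intervals with lengths in $[h,2h]$. In case (a), do so by subdividing the sampling intervals. Let $I=[t_0,t_1]$ be one of them, and put
$$
\rho=|\zeta(t_0)|,\qquad Y=\int_Iy^2\,dt\le2.
$$
On $I$, the ratio $|\zeta|/\rho$ lies between $e^{-2-2M}$ and $e^{2+2M}$. Integration of the second equation in (4) gives
$$
\big|\zeta(t)-\zeta(t_0)e^{i(t-t_0)}\big|\le C\rho(Y+\rho^4),\qquad t\in I, \tag{7}
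$$
$$
\ln|\zeta(t_1)|-\ln\rho\ge Y-C\rho^4. \tag{8}
$$

Fix $\chi\in C_c^\infty(0,1)$ with integral one, and define
$$
\psi(t)=\Big(\frac d{dt}-i\Big)\frac{d^{N+1}}{dt^{N+1}}\Big[\frac1h\,\chi\Big(\frac{t-t_0}h\Big)e^{-i(t-t_0)}\Big].
$$
With $\Lambda=h^{-N-4}\ge 1$, one has $|\psi|+|\dot\psi|\le C\Lambda$. By integration by parts, $\psi$ integrates to zero against $e^{-it}$ and against all polynomials of degree at most $N$. Its integral against $e^{i(t-t_0)}$ has modulus $2$. Consequently,
$$
\Big|\int_I\psi\,\operatorname{Re}\big(\zeta(t_0)e^{i(t-t_0)}\big)\,dt\Big|=\rho.
$$
Multiply $\operatorname{Re}\zeta=u-y-\dot y$ by $\psi$ and integrate, moving the derivative of $y$ onto $\psi$. The Cauchy–Schwarz inequality and (7) yield
$$
\rho\le\Big|\int_I\psi u\,dt\Big|+C\Lambda\big(\sqrt Y+\rho^5\big). \tag{9}
$$

*Part 2: Case (a).* The integral in (9) vanishes. If $\rho\le c_0/\Lambda$ with $c_0$ sufficiently small, then (9) gives $Y\ge c\rho^2/\Lambda^2$. After decreasing $c_0$, the right-hand side of (8) is at least $c\rho^2/(2\Lambda^2)$. Lemma 7 in the appendix gives $\liminf|\zeta|\ge c/\Lambda$.

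*Part 3: Case (b).* For large $t$, one has $\frac d{dt}|\zeta|^{-4}\le4M$, and hence $t^{-1/4}=O(|\zeta|)$. The term $t^{-1/4}$ in (6) may therefore be dropped after changing $\epsilon$.

Let $I$ be sufficiently late, and let $\rho\le c_0\delta$ with $c_0$ small, so that $|\zeta|\le\delta$ on $I$. If $|y|\le\delta$ throughout $I$, the integral in (9) is at most $C(\sup_I\epsilon)(\sqrt Y+\rho)$. Absorbing the terms in $\rho$ gives $Y\ge c\rho^2$.

Otherwise, $|y|>\delta$ at some point of $I$. By (4) and (6), $|\dot y|\le3\delta$ whenever $|y|\le\delta$. Thus $|y|\ge\delta/2$ on a subinterval of length $1/6$, and again $Y\ge\delta^2/24\ge c\rho^2$.

In both situations, the right-hand side of (8) is at least $c\rho^2/2$ for small $c_0$. Lemma 7 completes the proof. ∎

### B. Arbitrarily slow decay

Let $\lambda\in(0,1)$ and $x=(y,\zeta,z_1,z_2)\in\mathbb R\times\mathbb C^3$. Define
$$
r^2=|\zeta|^2+|z_1|^2+|z_2|^2,\qquad D=\big((\operatorname{Im}z_1)^2+(\operatorname{Im}z_2)^2\big)^2,\qquad A=y^2+r^2D-r^8.
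$$
The first plant is
$$
\begin{aligned}
\dot y&=-y+u-\operatorname{Re}\zeta,&\qquad \dot\zeta&=(i+A)\zeta,\\
\dot z_1&=(iD+A)z_1,&\qquad \dot z_2&=(i\lambda D+A)z_2.
\end{aligned} \tag{10}
$$
It has seven states, a drift of degree nine and a constant input vector.

For every input, $\dot r=Ar$. If $r(0)>0$, the ratios $\nu_0=|\zeta|/r$, $\nu_1=|z_1|/r$ and $\nu_2=|z_2|/r$ are constant. Put $\sigma(t)=\int_0^tD\,dt'$. The arguments of $z_1$ and $z_2$ are
$$
\vartheta_1=\theta_1+\sigma,\qquad \vartheta_2=\theta_2+\lambda\sigma,
$$
where the initial argument $\theta_j$ is arbitrary if $z_j(0)=0$. With
$$
d(\sigma)=\big(\nu_1^2\sin^2\vartheta_1+\nu_2^2\sin^2\vartheta_2\big)^{1/2},\qquad s=r^{-2},
$$
equations (10) give
$$
\dot\sigma=\frac{d^4}{s^2},\qquad \dot s=-2\dot\sigma+\frac2{s^3}-2sy^2. \tag{11}
$$
Thus the rotation pushes the state outward. The inward drift dominates when $d$ is so small that the rotation nearly stops.

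**Lemma 4 (Stabilization).** *If $\lambda$ is irrational, then (10) with the feedback (5) is GAS.*

*Proof.* In closed loop, $\dot y=-y$. All solutions are bounded because $A\le y^2+r^6-r^8$. By the cascade theorem, it suffices to treat $y=0$. In this case, $s+2\sigma$ is increasing by (11).

*Part 1: Near stops of the rotation.* By Dirichlet's approximation theorem, there are coprime integers $p,q$ with $|\lambda-p/q|\le q^{-2}$ and $q$ arbitrarily large. Consider any $\sigma$-interval of length $4q$.

Its initial part of length $\pi q$ contains $q$ consecutive zeros of $\sin\vartheta_1$. Modulo $\pi$, the corresponding values of $\vartheta_2$ lie within $\pi/q$ of the respective points of a full grid with spacing $\pi/q$. One of them is therefore within $3\pi/(2q)<5/q$ of $\pi\mathbb Z$. On the following $\sigma$-interval of length $1/q$, it holds that $d\le6/q$.

Suppose that a solution traverses this short interval with $s\le q^{4/3}$ throughout. Then (11) gives
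$$
\dot s\ge\big(2\cdot6^{-4}q^{8/3}-2\big)\dot\sigma .
$$
Hence $s$ increases by at least $2\cdot6^{-4}q^{5/3}-2/q$. For large $q$, this exceeds $q^{4/3}$, a contradiction. So whenever $\sigma$ advances by $4q$, there is an intermediate time at which $s>q^{4/3}$.

*Part 2: Stability and convergence.* Part 1 and the monotonicity of $s+2\sigma$ imply
$$
s(t)\ge
\begin{cases}
s(0)-8q,&\sigma(t)\le4q,\\
q^{4/3}-8q,&\sigma(t)\ge4q.
\end{cases} \tag{12}
$$
The number $q^{4/3}-8q$ can be made arbitrarily large. Taking $s(0)\ge q^{4/3}$ in (12) therefore proves stability.

If $\sigma\to\infty$, then (12) gives $s\to\infty$. If $\sigma$ is bounded, then $s$ has a limit in $[0,\infty]$. A finite limit contradicts $\frac d{dt}(s+2\sigma)=2s^{-3}$. Thus $r\to0$ in both cases. ∎

An initial state is called *regular* if $\nu:=\min\{\nu_0,\nu_1,\nu_2\}>0$ and $d(\sigma)>0$ for all $\sigma\ge0$. Given $\nu>0$, the second condition can fail only if $\theta_2-\lambda\theta_1\in\pi\mathbb Z+\lambda\pi\mathbb Z$. Hence almost every initial state is regular.

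The next lemma shows that such a solution can stay small only by repeatedly becoming far smaller.

**Lemma 5 (Amplification).** *Let $0\le p\le q$ be integers with $\eta:=|q\lambda-p|>0$. For every regular initial state and every locally bounded input,*
$$
\limsup_{t\to\infty}r<\frac{\nu^2}{6q^2}\quad\Longrightarrow\quad\liminf_{t\to\infty}r\le\sqrt\eta.
$$

*Proof.* Suppose that the implication fails. Then, for all large $t$,
$$
36q^4/\nu^4<s<1/\eta. \tag{13}
$$
In particular, $\dot\sigma\ge\eta^2d(\sigma)^4$. Since $d$ is continuous and has no zero, $\sigma\to\infty$.

The angle $\Theta=q\vartheta_2-p\vartheta_1$ is an affine function of $\sigma$ with slope $\pm\eta$. Thus there are arbitrarily late time intervals on which $|\sin\Theta|\ge1/\sqrt2$ while $\sigma$ advances by $\pi/(2\eta)$. Since
$$
|\sin\Theta|\le q\big(|\sin\vartheta_1|+|\sin\vartheta_2|\big)\le\sqrt2\,q\,d/\nu,
$$
one has $d\ge\nu/(2q)$ on these intervals. Then (13) gives $sd^4>2$, and (11) gives $\dot s\le-\dot\sigma$. So $s$ decreases by at least $\pi/(2\eta)>1/\eta$, which contradicts (13). ∎

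**Theorem 1 (No rate of decay).** *Let $\alpha:(0,1]\to(0,\infty)$ be any function with $\alpha(\delta)\to0$ as $\delta\to0$. There are $\lambda\in(0,1)$ and a sequence $\delta_j\to0$ such that (10) is GAS under the linear feedback (5), and the following holds for every regular initial state.*

*(a) For every $N$ and all sufficiently large $j$, every $(\delta_j,N)$-sampled input has $E\ge\alpha(\delta_j)$.*

*(b) Let $V,w$ satisfy Assumption 1 with any feedback. For all sufficiently large $j$, every $\delta_j$-tracking input has $E\ge\alpha(\delta_j)$, for every barrier and every weight with $\mu(t)\to0$.*

*Proof.* The frequency is selected in the first part. The second part combines Lemmas 3 and 5.

*Part 1: Choice of $\lambda$.* Put $q_1=4$. Given $q_j$, choose $\delta_j\le1/q_j$ with $\alpha(\delta_j)\le q_j^{-3}$. Then choose a power of two $q_{j+1}\ge2q_j\delta_j^{-2j}$. Define
$$
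\lambda=\sum_{l\ge1}\frac1{q_l},\qquad p_j=q_j\sum_{l\le j}\frac1{q_l}.
$$
Then $\lambda\in(0,1)$, the $p_j$ are integers with $p_j\le q_j$, and
$$
0<q_j\lambda-p_j\le2q_j/q_{j+1}\le\delta_j^{2j}.
$$
These differences are nonzero and tend to zero, so $\lambda$ is irrational. Lemma 4 gives the stability claim.

*Part 2: Lower bounds.* Let $j$ be so large that $q_j^{-3}<\nu^2/(6q_j^2)$, and suppose that $E<\alpha(\delta_j)$. Lemma 5 gives
$$
\liminf_{t\to\infty}|\zeta|\le\liminf_{t\to\infty}r\le\delta_j^{\,j}. \tag{14}
$$
Moreover, $\|x\|\le1$ for large $t$. The states $y,\zeta$ satisfy (4) with $\beta=r^2D-r^8$, and $|\beta|\le r^6\le\nu^{-4}|\zeta|^4$. Thus Lemma 3 applies with $M=\nu^{-4}$.

In case (a), it gives $\liminf|\zeta|\ge c\delta_j^{N+4}$ with $c$ independent of $j$. This contradicts (14) for large $j$.

In case (b), put $\gamma=\delta_j$ and $\delta=\nu\gamma/(8L)$. If $|y|,|\zeta|\le\delta$, then
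$$
\|x\|\le(|y|+|\zeta|)/\nu\le\gamma/(4L).
$$
By (3), Lemma 2 and Definition 1, it follows at all late times of this kind that
$$
|u|\le C_\gamma\mu(t)(|y|+|\zeta|)/\nu+O(1/t).
$$
This is condition (6). Hence $\liminf|\zeta|\ge c\delta_j$, where $c$ depends only on $\nu$ and $L$. Again, (14) is contradicted for large $j$. ∎

**Remark 1 (Sharpness).** Applying Theorem 1 to $\sqrt\alpha$ also excludes bounds $E\le C\alpha(\gamma)$ and $E\le C\alpha(h)$ with a constant that depends on the plant. The qualitative convergence in Lemma 1 is therefore the strongest general statement, even for seven states, degree nine and a linear stabilizer.

### C. Integer coefficients

Theorem 1 relies on an arithmetic property of $\lambda$. The second construction does without it. Its building block has states $z=re^{i\theta}\in\mathbb C$ and $v\in\mathbb R$, and a continuous input $\xi\ge0$:
$$
\dot z=r^4(i+v^2-50r^4)z,\qquad \dot v=(S(z)-v^2)v+\xi. \tag{15}
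$$
In this subsection $r=|z|$, and
$$
S(z)=(\operatorname{Re}z)^2-3(\operatorname{Im}z)^2=r^2(2\cos2\theta-1).
$$
For $z\ne0$,
$$
\dot\theta=r^4,\qquad \frac{d\ln r}{d\theta}=v^2-50r^4. \tag{16}
$$
Every bounded solution with $z\ne0$ has $\theta\to\infty$. Otherwise, (16) would bound $r$, and hence $\dot\theta$, away from zero.

**Lemma 6 (Logarithmic amplifier).** *System (15) has the following properties.*

*(a) Bounded inputs yield bounded solutions, and the system with $\xi=0$ is GAS.*

*(b) Let $z(0)\ne0$, $v(0)\ge0$ and $\delta\in(0,1]$. If $r\le1$, $|v|\le1$ and $\xi\ge\delta$ for all large $t$, then*
$$
\liminf_{t\to\infty}r^2\ge\frac c{\ln(1+1/\delta)}
$$
*with an absolute constant $c$.*

*Proof.* Boundedness, stability and amplification are shown in this order.

*Part 1: Boundedness.* Let $m=\max\{2r^2,v^2\}$. Since $S\le r^2$,
$$
\tfrac d{dt}v^2\le-v^4+2|v|\xi\quad\text{if }m=v^2,\qquad
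\tfrac d{dt}(2r^2)\le8r^8(1-25r^2)\quad\text{if }m=2r^2.
$$
Thus $m$ is bounded if $\xi$ is bounded. For $\xi=0$, the set $\{m\le1/10\}$ is forward invariant and is reached in finite time.

*Part 2: Stability and convergence for $\xi=0$.* On $z=0$, one has $\dot v=-v^3$. On $v=0$, one has $\dot r=-50r^9$. Consider a solution in $\{m\le1/10\}$ with initial values $r_0,v_0\ne0$, and define
$$
W=v^2\exp\Big(\frac{2(1-\sin2\theta)}{r^2}\Big)\ge v^2.
$$
Since $r^2\le1/20$, differentiation gives
$$
\frac d{dt}\ln W=-2r^2-2v^2-4r^2(1-\sin2\theta)(v^2-50r^4)\le-2r^2+400r^6\le-r^2.
$$
Hence $d\ln W/d\theta\le-r^{-2}\le-20$.

Let $\Delta=\theta-\theta(0)$. By (16), $r^{-2}\ge r_0^{-2}e^{-\Delta/5}$. Up to $\Delta=10$, the function $\ln W$ therefore decreases by at least $5(1-e^{-2})r_0^{-2}>4r_0^{-2}$. Initially, $W\le v_0^2e^{4/r_0^2}$. Thus
$$
v^2\le v_0^2e^{-20(\Delta-10)}\qquad\text{for }\Delta\ge10.
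$$
It follows that $v\to0$ and $\int v^2\,d\theta\le2$.

Now (16) gives $r\le e^2r_0$. Since $|v|$ does not increase while $|v|\ge r$, also $|v|\le\max\{|v_0|,e^2r_0\}$. This proves stability. Finally, $\ln r-\int v^2\,d\theta$ has the $\theta$-derivative $-50r^4$. Hence $r$ converges, and its limit is zero.

*Part 3: Amplification.* The inequality $v\ge0$ is preserved. Consider a late half-turn that starts at $\theta=-\pi/12$ modulo $\pi$ with $r=\rho$. By (16), $\rho/K\le r\le K\rho$ during this half-turn, where $K=e^{50\pi}$.

Put $\bar v=\rho/(2K)$. In the sector $|\theta|\le\pi/12$, one has $S\ge r^2/2\ge2\bar v^2$. Therefore,
$$
\dot v\ge\bar v^2v+\delta\qquad\text{whenever }v\le\bar v.
$$
As long as the solution is in this sector, $v$ reaches $\bar v$ within the time $\bar v^{-2}\ln(1+1/\delta)$ and does not fall below it again.

Traversing the first half of the sector takes at least $\pi/(12K^4\rho^4)$. So if
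$$
\rho^2\le c_0/\ln(1+1/\delta)
$$
with a sufficiently small absolute constant $c_0$, then $v\ge\bar v$ throughout the second half. After decreasing $c_0$, the increase of $\ln r$ over the half-turn is at least
$$
\frac\pi{12}\bar v^2-50\pi K^4\rho^4\ge c\rho^2.
$$
Lemma 7 yields the claim. ∎

For $k\ge0$, the second plant is the chain
$$
\begin{aligned}
\dot y&=-y+u-\operatorname{Re}\zeta,\\
\dot\zeta&=(i+y^2-|\zeta|^4)\zeta,\\
\dot z_j&=|z_j|^4\big(i+v_j^2-50|z_j|^4\big)z_j,\\
\dot v_j&=\big(S(z_j)-v_j^2\big)v_j+|z_{j-1}|^2,\qquad j=1,\dots,k,
\end{aligned} \tag{17}
$$
where $z_0:=\zeta$. It has $3k+3$ states, integer coefficients and degree at most nine.

**Theorem 2 (Iterated logarithms).** *Let $k\ge1$. System (17) is GAS under the linear feedback (5). For every initial state with $\zeta\ne0$, $z_j\ne0$ and $v_j\ge0$ for all $j$, the following holds.*

*(a) For every $N$ and all sufficiently small $h$, every $(h,N)$-sampled input has*
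$$
E\ge c\,\big(\ln_k(1/h)\big)^{-1/2},\qquad c=c(k,N).
$$

*(b) Let $V,w$ satisfy Assumption 1 with the feedback (5), and let $\mu(t)=O(1/t)$. For all sufficiently small $\gamma$ and every barrier, every $\gamma$-tracking input has*
$$
E\ge c\,\big(\ln_k(1/\gamma)\big)^{-1/2},\qquad c=c(k,V,w).
$$

*Proof.* Under (5), one has $\dot y=-y$. The equation for $\zeta$ has bounded solutions and is GAS for $y=0$. Lemma 6(a) and repeated use of the cascade theorem show that the closed loop is GAS.

For the lower bounds, it may be assumed that $E<1$. Then Lemma 3 applies with $M=1$. In case (a), it gives $\liminf|\zeta|\ge ch^{N+4}$.

In case (b), Assumption 1 and (3) give
$$
\varphi(0,x)=\varphi(\kappa(x),x)-b(x)\operatorname{Re}\zeta\le L|\zeta|\qquad\text{for }\|x\|\le1.
$$
By Lemma 2 and Definition 1, $|u|=O(1/t)$ at all late times with $|\zeta|\le\gamma/(4L)$. Thus (6) holds with $\delta=\gamma/(4L)$, and $\liminf|\zeta|\ge c\gamma$.

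Put $P_j=1/\liminf|z_j|^2$. It has been shown that $P_0\le Ch^{-2N-8}$ in case (a) and $P_0\le C\gamma^{-2}$ in case (b). Lemma 6(b) with $\delta=1/(2P_{j-1})$ gives
$$
P_j\le C\ln(1+2P_{j-1}),\qquad j=1,\dots,k.
$$
By induction, $P_k\le C\ln_k(1/h)$ or $P_k\le C\ln_k(1/\gamma)$, respectively, for small parameter values. The claim follows from $E\ge P_k^{-1/2}$. ∎

## IV. CASE STUDY AND DISCUSSION

The bounds are compared for a small target accuracy $E\le\varepsilon$.

The two-input example in [1] uses $V=\frac12\|x\|^2$ and $w=0.1\|x\|^2$. Feasibility gives $\dot V\le\gamma-0.2V$, and thus $E\le\sqrt{10\gamma}$.

For (17) with $k=0$, the feedback (5) satisfies Assumption 1 with
$$
V=y^2+\tfrac12\ln(1+|\zeta|^2),\qquad w=y^2+\frac{|\zeta|^6}{1+|\zeta|^2}.
$$
The proof of Lemma 1 gives $E\le C\gamma^{1/6}$ for feasible inputs, and $E\le Ch^{1/6}$ for the zero-order hold of (5).

Appending blocks (15) changes neither this feedback nor global asymptotic stability. It does change the parameter values that are needed. The last two rows below hold for small $\gamma,h$ under the hypotheses of Theorem 2.

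| Plant | States | Condition for $E\le\varepsilon$ |
|---|---|---|
| Example in [1] | 3 | $\gamma\le\varepsilon^2/10$ is sufficient |
| (17), $k=0$ | 3 | $\gamma$ or $h\le c\varepsilon^6$ is sufficient |
| (17), $k=1$ | 6 | $\gamma$ or $h\le\exp(-c/\varepsilon^2)$ is necessary |
| (17), $k=2$ | 9 | $\gamma$ or $h\le\exp(-\exp(c/\varepsilon^2))$ is necessary |

The settling time enters none of the lower bounds, so faster tracking cannot remove them. A higher fixed interpolation order affects only the constants. By Lemma 1 and Theorem 2(a), no $C^1$ feedback for (17) with $k\ge1$ satisfies Assumption 1 with $V$ and $w$ analytic near the origin.

In [1], asymptotic stabilization is inferred from feasibility. This inference does not hold for $\gamma>0$, as either theorem shows. The statements of [1] on feasibility and on fixed-time convergence to $u^\star$ are not affected.

The lower bounds do not cover holds that generate sinusoids, objectives centered at $\kappa(x)$, weights with a positive limit, or relaxations that shrink over time.

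## V. CONCLUSION AND OUTLOOK

The residual error caused by a relaxed decay constraint or by a positive step width was bounded from below. For minimum-energy tracking with a vanishing barrier weight, and for piecewise polynomial inputs of fixed degree, no general rate of decay exists. This is so even for polynomial plants of fixed dimension and degree with a linear stabilizing feedback. With integer coefficients, three further states add one logarithm to the lower bound. A quantitative guarantee therefore needs information beyond Assumption 1, such as analytic $V$ and $w$.

The smallest dimension in which all power laws fail remains open. It is also open how slowly the error can decay for integer coefficients when dimension and degree are both fixed.

## VI. APPENDIX

*Proof of Lemma 1.* Let $\mathcal K=\{V\le V(x_0)+1\}$ and
$$
\omega(\gamma)=\max\{V(x):x\in\mathcal K,\ w(x)\le2\gamma\}.
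$$
Compactness and positive definiteness give $\omega(\gamma)\to0$. Along a $\gamma$-feasible solution, $\dot V\le-\gamma$ at all points of $\mathcal K$ with $V>\omega(\gamma)$. For small $\gamma$, the solution therefore stays in $\mathcal K$ and satisfies $\limsup V\le\omega(\gamma)$. This proves the first claim.

By the Łojasiewicz inequality [16], a positive definite analytic function is bounded below near the origin by $c\|x\|^l$ for some $l$. Applied to $w$ and $V$, and combined with $V\le C\|x\|^2$, this gives the power law.

Under the zero-order hold, $\|x(t)-x(t_j)\|\le Ch$ on $[t_j,t_{j+1})$ as long as the solution is in $\mathcal K$. Since $\kappa$ is Lipschitz on $\mathcal K$,
$$
\varphi(\kappa(x(t_j)),x(t))\le\varphi(\kappa(x(t)),x(t))+Ch\le Ch.
$$
For small $h$, the first argument shows that the solution never leaves $\mathcal K$. ∎

**Lemma 7 (Repulsion from zero).** *Let $\varrho$ be a positive function, let $t_0<t_1<\cdots$ tend to infinity, and let $K\ge1$ and $a,\rho_*>0$. Suppose that $\varrho\ge\varrho(t_j)/K$ on each $[t_j,t_{j+1}]$, and that*
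$$
\varrho(t_j)\le\rho_*\quad\Longrightarrow\quad\ln\varrho(t_{j+1})\ge\ln\varrho(t_j)+a\varrho(t_j)^2.
$$
*Then $\liminf_{t\to\infty}\varrho\ge\rho_*/K^2$.*

*Proof.* While the values $\varrho(t_j)$ remain at most $\rho_*$, they increase by factors that are bounded away from one. Hence one of them exceeds $\rho_*$. From then on, $\varrho(t_j)\ge\rho_*/K$ by induction, since a decrease can only start from a value above $\rho_*$. Between the grid points, at most another factor $K$ is lost. ∎
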